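# On maximum likelihood estimation in transformation models for current duration data: when covariates remove the inconsistency at zero

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under stationary incidence, the mean of a survival time is the reciprocal of the density of the current duration at zero. Without covariates, the nonparametric maximum likelihood estimator (NPMLE) of this value is inconsistent. Chan, Ling and Yam (2023) expected the same in regression. We study the question in the transformation models $S(x|z)=\exp\{-\Psi(e^{\beta^\top z}H(x))\}$, with bounded covariates, $\beta$ in a compact set, and a known analytic link $\Psi$ with a regular tail. The unspecified baseline need only be continuous near zero and positive to the right of zero, and the survival functions must be $O(x^{-1-\epsilon})$. When the covariate support contains a segment along which $\beta^\top z$ varies, we prove that the NPMLE of the survival function is consistent if and only if the model is not the Cox model. In the consistent case it estimates the mean survival time efficiently at rate $n^{1/2}$, without smoothing or penalization. Where the baseline has a positive derivative, the estimated survival function has a Chernoff limit with no boundary term. In the Cox model $\beta$ is still estimated efficiently, and we find the random limit of the survival function, which extends a law of Woodroofe and Sun. In the two-sample proportional odds model with a nonzero effect, even the estimator of $\beta$ is inconsistent.

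**MSC2020 subject classifications:** Primary 62G20, 62N02; secondary 62G07.

**Keywords and phrases:** Backward recurrence time, current duration data, Cox model, proportional odds model, semiparametric efficiency, shape-constrained inference.

## 1. Introduction

A survey without follow-up can record how long an ongoing episode has lasted, but not when it ends. Such current durations are used, for example, to study time to pregnancy [10]. Let $Y$ be the full duration in the population, with survival function $S_0$ and mean $m_0$. If episodes begin at a constant rate, the current duration $X$ has the decreasing density $f_0=S_0/m_0$. Hence
$$m_0=\frac1{f_0(0)},\qquad S_0(x)=\frac{f_0(x)}{f_0(0)}.\tag{1.1}$$

Both targets depend on the density at the boundary, where its NPMLE, the Grenander estimator, fails. Woodroofe and Sun [20] showed that at zero this estimator converges in distribution to $f_0(0)/U$, with $U$ standard uniform; see also [1]. Penalized, local, histogram and smoothed estimators are consistent [20, 13, 6], and Chan, Ling and Yam [4] derived the limit distributions of the resulting estimators of $S_0(x)$. Each of these methods has a tuning parameter whose optimal order depends on the unknown behaviour of $S_0$ at zero, and the rates obtained for $f_0(0)$ are all slower than $n^{1/2}$. In their Section 6, those authors raise the regression problem and predict that the NPMLE will again be inconsistent and require smoothing or a penalty.

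In this article we consider the transformation models
$$S_0(x|z):=\mathbb P(Y\ge x\mid Z^*=z)=\exp\{-\Psi(e^{\beta_0^\top z}H_0(x))\},\tag{1.2}$$
where $Z^*\in\mathbb R^d$ is the covariate in the population, $\Psi$ is a known link and $H_0$ is an unknown non-decreasing function. The *Cox link* is $\Psi(u)=u$. The *odds-rate links* $\Psi(u)=\rho^{-1}\log(1+\rho u)$, $\rho>0$, arise from a gamma frailty with variance $\rho$, and $\rho=1$ gives proportional odds.

Suppose that Conditions C1–C3 below hold and that the covariate support contains a segment along which $\beta_0^\top z$ varies. Our main result is that the prediction is then correct for the Cox link and false for every other link. For these other links, the NPMLE of $m_0$ is asymptotically normal at rate $n^{1/2}$ and efficient. No derivative of $H_0$ is needed, so the hazard at zero may be infinite or may vanish to any order. The survival function need not be bounded away from zero, and its support may be unbounded.

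The proportional odds model shows the mechanism. Current durations determine each $S_0(\cdot|z)$ away from zero only up to a constant factor. If $H_0$ is replaced by $h+\sigma H_0$ with $h>0$, these curves keep their shapes exactly when $e^{-\beta_0z}$ is replaced by $\sigma e^{-\beta_0z}-h$. For $\beta_0\ne0$, this function can be log-linear at two values of $z$, but not at three. With three values, the interior observations therefore fix the level of $H_0$, and the likelihood cannot afford a spike at zero. With two values, we show that the spike makes even the estimator of $\beta_0$ inconsistent.

Earlier regression methods for current durations include the accelerated failure time model [21, 9], the proportional mean residual life model [3], and a Cox model for grouped durations [15]. We know of no published limit theory for the NPMLE in (1.2) from ungrouped current durations. That a non-exponential link can identify a level otherwise lost by weighted sampling is known in parametric models for presence-only data [14]; see [7] for a caution. Covariates play a related role in identifying frailty models [5].

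Our use of efficient score equations follows the theory for interval-censored data [8, 22], and our pointwise argument is related to [2, 11]. Two features of the present problem need new arguments. First, the transformations that leave the observed law unchanged must be classified, including those that send the baseline to infinity. Second, the true baseline lies on the boundary $H(0+)=0$ of the parameter space, and the least favourable direction need not respect this boundary. We show that the resulting Lagrange multiplier is $o_p(n^{-1/2})$.

Section 2 defines the NPMLE and studies its consistency. Section 3 gives the asymptotic distributions, including an extension to an unknown frailty variance. Section 4 discusses limitations. All proofs are in the appendices.

## 2. The NPMLE and its consistency

### 2.1. Nonparametric maximum likelihood estimation

Let $\Psi$ be a smooth bijection of $[0,\infty)$ with $\Psi'>0$. We use the baseline cumulative hazard $\Lambda=\Psi\circ H$ as the parameter, and put
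$$\phi(\eta,\lambda):=\Psi(e^\eta\Psi^{-1}(\lambda)),\qquad k(\eta,\lambda):=\partial_\lambda\phi(\eta,\lambda),$$
with $\phi(\eta,\infty)=\infty$. Let $\theta=(\beta,\Lambda)$, where $\beta$ lies in a given compact set $B$ and $\Lambda:(0,\infty)\to[0,\infty]$ is non-decreasing and left-continuous. Whenever the integral below is positive and finite, define
$$S_\theta(x|z):=e^{-\phi(\beta^\top z,\Lambda(x))},\qquad \nu_\theta(z):=\frac1{\int_0^\infty S_\theta(x|z)\,dx},\qquad p_\theta:=\nu_\theta S_\theta .$$
A subscript $0$ refers to the true parameter $\theta_0$.

Under stationary cross-sectional sampling we observe independent copies $(X_i,Z_i)$, $i\le n$, of a pair $(X,Z)$ with law $P$. Given $Z=z$, the duration $X$ has density $p_0(\cdot|z)$. The law $Q$ of $Z$ is unspecified, and the population covariate $Z^*$ has law $m_0\nu_0\,dQ$. Writing $Qg=\int g\,dQ$, we have
$$f_0(x)=Qp_0(x|\cdot),\qquad 1/m_0=Q\nu_0 .$$

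Let $\mathbb P_n$ be the empirical measure and $X_{(1)}<\dots<X_{(n)}$ the ordered durations. The NPMLE $\hat\theta=(\hat\beta,\hat\Lambda)$ is any maximizer of
$$\mathbb P_n\log p_\theta\quad\text{subject to}\quad\Lambda(X_{(1)})=0.\tag{2.1}$$
The constraint is the normalization $S(X_{(1)})=1$ used in [4, (2.4)]. Write $\hat S_n(x|z)$, $\hat\nu$ and $\hat p$ for the fitted functions. The induced estimators of the quantities in (1.1) are
$$\hat m_n:=1/\mathbb P_n\hat\nu,\qquad \hat S_n(x):=\hat m_n\,\mathbb P_n\hat p(x|Z).$$

Put $\hat k(x,z):=k(\hat\beta^\top z,\hat\Lambda(x))$ and, for $t\le X_{(n)}$,
$$D_n(t):=\mathbb P_n\Big[\hat k(X,Z)1\{X\le t\}-\int_0^t\hat k(x,Z)\hat p(x|Z)\,dx\Big].$$

**Lemma 2.1.** *Almost surely, a maximizer exists. For every maximizer there are observed durations $T=T_1<\dots<T_q=X_{(n)}$ such that $\hat\Lambda$ is zero on $(0,T]$, is constant and finite on each $(T_{j-1},T_j]$, jumps at each $T_j$, and is infinite beyond $T_q$. Moreover,*
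$$D_n(t)\le D_n(T)\ \text{ for }t\in[X_{(1)},X_{(n)}],\quad\text{with equality at every }T_j.\tag{2.2}$$

### 2.2. Assumptions for asymptotic results

Define $V$ by $V(\Psi(u))=u\Psi'(u)$.

- **C1** $\Psi$ is real analytic on $[0,\infty)$ with $\Psi'(0)=1$. The function $V''$ is bounded, and $V'(\lambda)\to\kappa\in[0,\infty)$ as $\lambda\to\infty$.
- **C2** The support $\mathcal Z$ of $Q$ is compact and lies in no affine hyperplane, and $\beta_0$ is interior to $B$.
- **C3** $\Lambda_0$ is finite and continuous on some interval $(0,\delta_0)$, and $\Lambda_0(0+)=0<\Lambda_0(x)$ for all $x>0$. For some $\epsilon>0$, $\sup_{z\in\mathcal Z}S_0(x|z)=O(x^{-1-\epsilon})$ as $x\to\infty$.

C1 holds for the Cox link, with $V(\lambda)=\lambda$, and for the odds-rate links, with $V(\lambda)=(1-e^{-\rho\lambda})/\rho$ and $\kappa=0$. It also holds for the Box–Cox links $\{(1+u)^\kappa-1\}/\kappa$, $\kappa>0$, and for inverse Gaussian frailties, where $\kappa=1/2$. Away from zero, C3 allows $\Lambda_0$ to have jumps and flat pieces and to become infinite.

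### 2.3. Identification of the level of the baseline

Call $\theta$ an *alias* of $\theta_0$ if $\Lambda(0+)>0$ and $p_\theta=p_0$ almost everywhere. Call $\theta_0$ *anchored* if it has no alias and if, when the link is an odds-rate link, $z\mapsto e^{\beta_0^\top z}$ is not affine on $\mathcal Z$. The second requirement excludes infinitesimal aliases; see Lemma B.1.

**Theorem 2.2.** *Assume C1–C3.*

*(i) An alias exists if the link is the Cox link, if $\beta_0=0$, or if the link is an odds-rate link and $\mathcal Z$ has exactly $d+1$ points.*

*(ii) Suppose that the link is not the Cox link and that $\beta_0\neq0$. Then $\theta_0$ is anchored in each of the following cases:*

- *(a) $\mathcal Z$ contains a line segment on which $\beta_0^\top z$ is not constant;*
- *(b) $\kappa>0$;*
- *(c) the link is an odds-rate link, and $\mathcal Z$ contains three collinear points with distinct values of $\beta_0^\top z$.*

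By (b), a single binary covariate suffices for inverse Gaussian frailty and for every Box–Cox link with $\kappa\ne1$. An alias, on the other hand, is an obstacle for every method.

**Proposition 2.3.** *Assume C1–C3 and that $\theta_0$ has an alias. There is $\delta>0$ such that, for every $n$, every estimator $\tilde m_n$ and every total variation neighbourhood $\mathcal N$ of $P$,*
$$\sup_{P'}\ P'^{\,n}\big(|\tilde m_n-m(P')|\ge\delta\big)\ge\tfrac12 .$$
*The supremum is over the laws $P'\in\mathcal N$ in the model that satisfy C3, and $m(P')$ is the corresponding population mean.*

### 2.4. Consistency

**Theorem 2.4.** *Assume C1–C3.*

*(i) If $\theta_0$ is anchored, then $\hat\beta\xrightarrow{\mathbb P}\beta_0$ and $\hat S_n(x|z)\xrightarrow{\mathbb P}S_0(x|z)$ for all $z\in\mathcal Z$ and all $x>0$ at which $\Lambda_0$ is continuous.*

*(ii) If the link is an odds-rate link, $\mathcal Z$ has exactly $d+1$ points and $\beta_0\ne0$, then $\hat\beta$ is not consistent.*

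Part (ii) covers the comparison of two or more groups, coded by indicators, under proportional odds. The Cox model is treated in Section 3.4.

## 3. Asymptotic distributions

### 3.1. Preliminaries

Let $\dot\phi(\beta,\lambda,z):=zV(\phi(\beta^\top z,\lambda))$, the gradient of $\phi(\beta^\top z,\lambda)$ in $\beta$. Write $\dot\phi_0(x,z)$ and $k_0(x,z)$ for $\dot\phi$ and $k$ at $(\beta_0,\Lambda_0(x))$, and $F_0$ for the law of $X$. For $v=(b,c,a)\in\mathbb R^d\times L_2(Q)\times L_2(F_0)$, define $Av\in L_2(P)$ by
$$Av(x,z):=c(z)-b^\top\dot\phi_0(x,z)-k_0(x,z)a(x).$$
This is the derivative of $\log p$ when $\beta$, $\log\nu$ and $\Lambda$ are moved freely in the directions $b$, $c$ and $a$.

**Lemma 3.1.** *Assume C1–C3. Let $b_*\in\mathbb R^d$ and let $g$ be bounded and measurable on $\mathcal Z$. Suppose that $\theta_0$ is anchored, or that the link is the Cox link and $g=0$. Then there is a unique $w=w_{b_*,g}$ in the range of $A$ such that*
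$$P(w\,Av)=b_*^\top b+Q(g\nu_0c)\quad\text{for all }v=(b,c,a).\tag{3.1}$$

Let $\mathbb W$ be a standard two-sided Brownian motion and $\mathbb Y:=\arg\max_t\{\mathbb W(t)-t^2\}$.

### 3.2. The mean survival time and the regression coefficients

**Theorem 3.2.** *Assume C1–C3 and that $\theta_0$ is anchored. For every $b_*$ and every bounded measurable $g$, with $w=w_{b_*,g}$,*
$$b_*^\top(\hat\beta-\beta_0)+\mathbb P_n(g\hat\nu)-Q(g\nu_0)=(\mathbb P_n-P)w+o_p(n^{-1/2}),\tag{3.2}$$
*and $w-Pw$ is the efficient influence function of $b_*^\top\beta+Q(g\nu_\theta)$. In particular, $(\hat\beta,\hat m_n)$ is jointly asymptotically normal and efficient, and*
$$n^{1/2}(\hat m_n-m_0)\xrightarrow{d}N\big(0,\ m_0^4\operatorname{Var}(w_{0,1})\big).$$

Since $\mathbb E(Y|Z^*\in E)=Q(E)/Q(1_E\nu_0)$, the theorem also covers the mean of every subpopulation with $Q(E)>0$.

### 3.3. The survival function

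**Theorem 3.3.** *Assume C1–C3 and that $\theta_0$ is anchored. Let $\Lambda_0$ be finite near $x_0>0$ and differentiable at $x_0$, with $\Lambda_0'(x_0)>0$. Put $J:=Q\{k_0^2(x_0,\cdot)p_0(x_0|\cdot)\}$. Then*
$$n^{1/3}\{\hat\Lambda(x_0)-\Lambda_0(x_0)\}\xrightarrow{d}\{4\Lambda_0'(x_0)/J\}^{1/3}\,\mathbb Y$$
*and*
$$n^{1/3}\{\hat S_n(x_0)-S_0(x_0)\}\xrightarrow{d}(1+\chi^2)^{-1/3}\,\mathbb Y_0 .$$
*Here $\mathbb Y_0:=|4m_0S_0(x_0)S_0'(x_0)|^{1/3}\mathbb Y$, and $\chi$ is the coefficient of variation of the hazard $k_0(x_0,Z)\Lambda_0'(x_0)$ given $X=x_0$.*

The three unsmoothed estimators in [4] have the limit $\mathbb Y_0$, plus an independent boundary term when $S_0'(0)\neq0$. In an anchored model the boundary term is absent, and the remaining term is no larger.

**Remark 1.** If $\tilde f_n(x_0)$ has a limit distribution at a rate slower than $n^{1/2}$, then Theorem 3.2 shows that $\hat m_n\tilde f_n(x_0)$ has the limit it would have with $m_0$ known. This applies to the smoothed Grenander estimator.

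**Remark 2.** Confidence intervals need no variance estimate. Split the sample into a fixed number $K\ge2$ of equal parts. The Student interval from the $K$ estimates of $m_0$ is asymptotically exact. As $\mathbb Y$ is symmetric and continuous, the range of the $K$ estimates of $S_0(x_0)$ has limiting coverage $1-2^{1-K}$; this is the construction of [12].

### 3.4. The Cox model

Let $\mathcal M(h):=\mathbb E\exp(he^{\beta_0^\top Z^*})$ be the moment generating function of the relative risk in the population. With $U$ standard uniform, define the positive random variable $\xi$ by
$$\mathcal M'(\xi)=\mathcal M'(0)/U .$$

**Theorem 3.4.** *Let $\Psi(u)=u$ and assume C2 and C3.*

*(i) The expansion (3.2) holds with $g=0$, and $\hat\beta$ is asymptotically normal and efficient.*

*(ii) For $z\in\mathcal Z$ and $x>0$ at which $\Lambda_0$ is finite and continuous,*
$$\big(\hat m_n,\ \hat S_n(x),\ \hat S_n(x|z)\big)\xrightarrow{d}\Big(\frac{m_0}{\mathcal M(\xi)},\ \frac{S_0(x)}{\mathcal M(\xi)},\ S_0(x|z)\exp(-\xi e^{\beta_0^\top z})\Big).$$

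When $\beta_0=0$ we have $1/\mathcal M(\xi)=U$, the law found in [20]. Combining the results so far gives the dichotomy announced in the introduction.

**Corollary 3.1.** *Assume C1–C3 and that $\mathcal Z$ contains a segment on which $\beta_0^\top z$ is not constant. Let $z\in\mathcal Z$, and let $\Lambda_0$ be finite and continuous at $x>0$. Then each of $\hat m_n$, $\hat S_n(x)$ and $\hat S_n(x|z)$ is consistent if and only if the link is not the Cox link.*

### 3.5. Gamma frailty with unknown variance

**Theorem 3.5.** *Let the link be an odds-rate link whose unknown parameter $\rho_0$ is interior to a given compact interval in $(0,\infty)$, and maximize (2.1) over this interval as well. Assume C2, C3 and the design condition in Theorem 2.2(ii)(c). Then the conclusions of Theorem 2.4(i), Lemma 3.1 and Theorems 3.2 and 3.3 hold, with $(\beta,\rho)$ as the Euclidean parameter and $\dot\phi$ as the gradient in $(\beta,\rho)$.*

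## 4. Discussion

Whether current duration data suffer from a boundary problem depends on the link and the design. With a relevant continuous covariate, the Cox model is the only one under C1 in which the problem remains.

The gain in the other models comes from the regression structure, which is used to extrapolate to the origin. We make no claim under a misspecified link, and the caution in [7] applies here too. Our results are for a fixed $\theta_0$. We expect the variance of $\hat m_n$ to be large when the link is close to the Cox link or the covariate effect is weak, and we have not studied finite samples.

Some cases remain open. For links with $\kappa=0$ and designs without a segment, Theorem 2.2 is not a complete classification. For $\beta_0=0$ and a link other than Cox, Proposition 2.3 applies, but we have not determined the behaviour of the NPMLE. We have also not found the limit law of $\hat\beta$ in Theorem 2.4(ii).

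## Appendix A: Proofs for Section 2

C1–C3 are in force in all appendices. The symbols $\lesssim$ and $\asymp$ hide non-random constants that do not depend on $n$, and $C$ denotes such a constant. Bounds involving the estimator are understood to hold with probability tending to one. We write $\tilde O_p(a_n)$ for $O_p(a_n\log^Cn)$ with some $C$, and $\iint$ for integration with respect to $dx\,dQ(z)$. Put $r_0(z):=e^{\beta_0^\top z}$ and $\hat r(z):=e^{\hat\beta^\top z}$. By C3, $\nu_0\asymp1$ on $\mathcal Z$, and $nX_{(1)}$ has an exponential limit distribution.

### A.1. Properties of the link

The definitions give
$$\begin{gathered}\phi(s,\phi(\eta,\lambda))=\phi(s+\eta,\lambda),\qquad \partial_\eta\phi=V(\phi),\\ k(\eta,\lambda)=\frac{V(\phi(\eta,\lambda))}{V(\lambda)}=\exp\int_0^\eta V'(\phi(s,\lambda))\,ds.\end{gathered}\tag{A.1}$$
We have $V(0)=0$ and $V'(0)=1$, and $V'$ and $V''$ are bounded. Hence, uniformly over bounded $\eta$,
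$$k\asymp1,\qquad\phi\asymp\lambda,\qquad k(\eta,0)=e^\eta,\qquad\lim_{\lambda\to\infty}k(\eta,\lambda)=e^{\kappa\eta}.\tag{A.2}$$
Moreover, the first partial derivatives of $k$ are bounded, and the first and second partial derivatives of $\phi$ are $O(1+\lambda)$.

**Lemma A.1.** *If $k(s,\cdot)$ is constant on an interval for some $s\ne0$, then the link is the Cox link.*

*Proof.* By analyticity, $k(s,\cdot)\equiv k(s,0)=e^s$. Thus $\Psi(e^su)=e^s\Psi(u)$. The ratio $\Psi(u)/u$ is invariant under $u\mapsto e^{\pm s}u$ and tends to 1 at zero, so it equals 1. □

### A.2. Proof for Section 2.1

*Proof of Lemma 2.1.* Fix the values $\lambda_i=\Lambda(X_{(i)})$. The integrals $\int S_\theta(x|z)dx$ are then uniquely minimized by taking $\Lambda=\lambda_i$ on $(X_{(i-1)},X_{(i)}]$, with $X_{(0)}=0$, and $\Lambda=\infty$ beyond $X_{(n)}$. These integrals are at least $X_{(1)}$. The likelihood is therefore continuous on the compact set $B\times\{0=\lambda_1\le\dots\le\lambda_n\le\infty\}$. Its maximum is positive, so all $\lambda_i$ are finite at a maximizer.

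Adding $\varepsilon$ to $\hat\Lambda$ on $(s,t]$ changes $\mathbb P_n\log p_\theta$ at the rate $D_n(s)-D_n(t)$. On $(T_{j-1},T_j]$, $j\ge2$, both signs of $\varepsilon$ are feasible. On the right-hand part $(s,T_j]$ of any block, with $s\ge X_{(1)}$, small $\varepsilon>0$ is feasible. This proves (2.2). □

We record a consequence. For a vector $b$ and functions $c$ and $\alpha$, let
$$W(\beta,\lambda,z):=c(z)-b^\top\dot\phi(\beta,\lambda,z)-k(\beta^\top z,\lambda)\alpha(\lambda).\tag{A.3}$$
If $\hat\beta$ is interior to $B$, then
$$\mathbb P_n\Big[W(\hat\beta,\hat\Lambda(X),Z)-\int_0^{X_{(n)}} W(\hat\beta,\hat\Lambda(x),Z)\hat p(x|Z)\,dx\Big]=-\alpha(0)D_n(T).\tag{A.4}$$
Indeed, $c$ cancels, and the term in $b$ is the score for $\beta$, which vanishes. The last term is $-\int\alpha(\hat\Lambda)\,dD_n$, to which only the first block contributes by (2.2).

### A.3. Proofs for Section 2.3

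Dividing each density by its limit at zero shows that $p_\theta=p_0$ almost everywhere if and only if $\Lambda(0+)<\infty$ and
$$\phi(\beta^\top z,\Lambda(x))-\phi(\beta^\top z,\Lambda(0+))=\phi(\beta_0^\top z,\Lambda_0(x)),\qquad x>0,\ z\in\mathcal Z.\tag{A.5}$$
Null sets are removed by left-continuity in $x$ and continuity in $z$. If $\Lambda(0+)=0$, then (A.5) reads $e^{\beta^\top z}H=e^{\beta_0^\top z}H_0$, and $\theta=\theta_0$ by C2.

Fix $z_0\in\mathcal Z$ and put $\sigma=\phi(\beta^\top z_0,\Lambda(0+))$, $s=\beta^\top(z-z_0)$ and $s_0=\beta_0^\top(z-z_0)$. Take $\lambda=\phi(\beta_0^\top z_0,\Lambda_0(x))$ and use (A.1). Then (A.5) gives
$$\phi(s,\lambda+\sigma)-\phi(s,\sigma)=\phi(s_0,\lambda),\qquad\text{and so}\qquad k(s,\lambda+\sigma)=k(s_0,\lambda).\tag{A.6}$$
By C3 this holds for $\lambda$ in an interval, and by analyticity for all $\lambda\ge0$. For an odds-rate link,
$$1/k(\eta,\lambda)=1+(e^{-\eta}-1)e^{-\rho\lambda},\tag{A.7}$$
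so that (A.6) is equivalent to
$$-s=\log\{1+e^{\rho\sigma}(e^{-s_0}-1)\}.\tag{A.8}$$

*Proof of Theorem 2.2.* (i) In the first two cases, $(\beta_0,\Lambda_0+1)$ is an alias. In the third, the points of $\mathcal Z$ are affinely independent. For small $\sigma>0$, equation (A.8) at the $d$ points $z\ne z_0$ therefore defines a vector $\beta\in B$. Define $\Lambda$ by $\phi(\beta^\top z_0,\Lambda)=\phi(\beta_0^\top z_0,\Lambda_0)+\sigma$. Then (A.6) holds, and hence so does (A.5).

(ii) The requirement on $e^{\beta_0^\top z}$ holds by strict convexity in cases (a) and (c), and it is vacuous in case (b). Suppose that an alias exists, so that $\sigma>0$.

(a) Take $z_0$ and $z$ on the segment. Then $s=\gamma s_0$ for a constant $\gamma$. Differentiate the first identity in (A.6) once and twice in $s_0$ at zero:
$$\gamma\{V(\lambda+\sigma)-V(\sigma)\}=V(\lambda),\qquad \gamma^2\{(VV')(\lambda+\sigma)-(VV')(\sigma)\}=(VV')(\lambda).$$
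The first equation gives $\gamma\neq0$ and $\gamma V'(\lambda+\sigma)=V'(\lambda)$. Substitution in the second gives $\gamma V(\sigma)\{V'(\lambda)-1\}=0$. Thus $V'\equiv1$, and the link is the Cox link by (A.1) and Lemma A.1. This is a contradiction.

(b) Letting $\lambda\to\infty$ in (A.6) gives $e^{\kappa s}=e^{\kappa s_0}$, so $s=s_0$. Choose $z$ with $s_0\ne0$. Then $k(s_0,\cdot)$ is periodic and has a limit at infinity. It is therefore constant, which contradicts Lemma A.1.

(c) The right side of (A.8) is strictly concave in $s_0$, whereas $s$ is affine in $s_0$ on the three points. □

The argument in (b) also shows, for any $\kappa$, that
$$\text{if the link is not the Cox link and }\beta_0\ne0,\text{ then no alias has }\beta=\beta_0.\tag{A.9}$$

*Proof of Proposition 2.3.* Let $\theta$ be an alias. By (A.5), $\nu_\theta>\nu_0$, so $m_1:=1/Q\nu_\theta<m_0$. The parameters $(\beta,\Lambda(x)\min\{x/\varepsilon,1\})$ satisfy C3 for small $\varepsilon$. Keep $Q$ fixed and let $\varepsilon\downarrow0$. By dominated convergence, their laws $P_\varepsilon$ tend to $P$ in total variation, and their means tend to $m_1$.

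Put $\delta=(m_0-m_1)/3$. For small $\varepsilon$, no number is within $\delta$ of both $m_0$ and $m(P_\varepsilon)$. The two error probabilities therefore sum to at least $1-d_{TV}(P^n,P_\varepsilon^n)$, which tends to 1. □

### A.4. A rate for the fitted density

Call a sequence of random functions $g_n$ *tame* if, for some $C$ and with probability tending to one, $g_n$ belongs to a non-random class that is bounded by $\log^Cn$ and has $L_2(P)$ bracketing entropy at most $\varepsilon^{-1}\log^Cn$ at every scale $\varepsilon$.

Uniformly bounded monotone functions have bracketing entropy $O(1/\varepsilon)$, as do uniformly bounded and uniformly Lipschitz functions on a compact interval [19, Theorems 2.7.5 and 2.7.1]. The following are therefore tame, provided all bounds and Lipschitz constants are at most powers of $\log n$: non-random functions, random constants, monotone functions of $x$, functions $\Gamma(\hat\beta^\top z)$ with a random Lipschitz $\Gamma$, and non-random Lipschitz functions of finitely many tame functions. In particular, sums and products of tame functions are tame.

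**Lemma A.2.** *If $g_n$ is tame, then $(\mathbb P_n-P)g_n=\tilde O_p(1)\,(n^{-1/2}\|g_n\|_P^{1/2}+n^{-2/3})$, where $\|\cdot\|_P$ is the $L_2(P)$ norm.*

*Proof.* After division by $\log^Cn$, the class is bounded by 1 and its bracketing integral up to $\delta\le2$ is $O(\delta^{1/2})$. By [19, Lemma 3.4.2],
$$\mathbb E^*\sup_{\|g\|_P<\delta}|(\mathbb P_n-P)g|\lesssim n^{-1/2}\delta^{1/2}(1+n^{-1/2}\delta^{-3/2}).$$
Apply Markov's inequality at the $O(\log n)$ dyadic values of $\delta$ between $n^{-1/3}$ and 2. □

We next truncate the tails. Choose $t_n=n^{C_1}$ such that $\sup_z\int_{t_n}^\infty p_0\,dx=O(n^{-3})$. Then $n^{-2}\le X_{(1)}$ and $X_{(n)}\le t_n$, so that $t_n^{-1}\le\hat\nu\le n^2$. If $q\ge2$, the equality $D_n(T_q)=D_n(T_{q-1})$ and (A.2) give
$$n^{-1}\lesssim t_nn^2\exp\{-\hat\Lambda(X_{(n)})/C\}.$$
Hence $\hat\Lambda(X_{(n)})\le L_n:=C_2\log n$, which is trivial if $q=1$. Take $C_2$ so large that also $t_nn^2e^{-\phi(\beta^\top z,L_n)}\le n^{-3}$ on $B\times\mathcal Z$.

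Put $\bar\Lambda=\hat\Lambda\wedge L_n$, $\bar\Lambda_0=\Lambda_0\wedge L_n$, and
$$\bar p=\hat\nu e^{-\phi(\hat\beta^\top z,\bar\Lambda)}1\{x\le t_n\},\qquad\bar p_0=\nu_0e^{-\phi(\beta_0^\top z,\bar\Lambda_0)}1\{x\le t_n\}.$$
Uniformly in $z$,
$$\int(|\bar p-\hat p|+|\bar p_0-p_0|)\,dx=O(n^{-3}),\qquad\int_{\{x>t_n\}\cup\{\Lambda_0>L_n\}}(1+\Lambda_0)^2p_0\,dx=O(n^{-3/2}).\tag{A.10}$$
For the second bound, note that the set has conditional probability $O(n^{-3})$ and that $\sup_z\int(1+\Lambda_0)^4p_0\,dx<\infty$ by C3 and (A.2), and use the Cauchy–Schwarz inequality. With probability tending to one, the truncation changes no value at any observation.

Let $M$ be the measure $(\bar p\vee\bar p_0)\,dx\,dQ$, whose $z$-marginal is at most $3Q$. Define
$$\Delta:=\log(\hat\nu/\nu_0)-\phi(\hat\beta^\top z,\bar\Lambda)+\phi(\beta_0^\top z,\bar\Lambda_0),$$
so that $\bar p=e^\Delta\bar p_0$ and $|\Delta|\lesssim\log n$.

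**Lemma A.3.** *We have $\|\Delta\|_M=\tilde O_p(n^{-1/3})$ and $\iint|\hat p-p_0|\xrightarrow{\mathbb P}0$.*

*Proof.* We use the usual comparison with the midpoint density [17]. The function $\eta\mapsto\log\int e^{-\phi(\eta,\hat\Lambda)}dx$ and its derivative are $O(\log n)$. Hence $\log\hat\nu$, $\Delta$ and $g_n:=\log\{(1+e^\Delta)/2\}$ are tame.

The pair $(\beta_0,\Lambda_01\{x>X_{(1)}\})$ is feasible in (2.1). Compared with $\theta_0$, it decreases no survival probability and increases each normalizing integral by at most $X_{(1)}$. Therefore
$$\mathbb P_ng_n\ge\tfrac12\mathbb P_n\Delta\ge-O_p(n^{-1}).$$

Let $d_n^2=\iint(\bar p^{1/2}-\bar p_0^{1/2})^2$, and note that $d_n^2\asymp\iint(e^{g_n/2}-1)^2\bar p_0$. We have
$$g_n\le2(e^{g_n/2}-1)=(e^{g_n}-1)-(e^{g_n/2}-1)^2,$$
and $g_n^2\lesssim(e^{g_n/2}-1)^2$ because $g_n\ge-\log2$. With (A.10), this gives $Pg_n\le-d_n^2/C+O(n^{-2})$ and $Pg_n^2\lesssim d_n^2+n^{-2}$. Lemma A.2 now yields
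$$d_n^2\le\tilde O_p(1)(n^{-1/2}d_n^{1/2}+n^{-2/3}),$$
so $d_n=\tilde O_p(n^{-1/3})$. This and (A.10) give the $L_1$ convergence. Finally, $|\Delta|\le(2+|\Delta|)(1-e^{-|\Delta|/2})$ implies $\|\Delta\|_M\lesssim d_n\log n$. □

### A.5. Proofs for Section 2.4

**Lemma A.4.** *Let $\theta_j=(\beta_j,\Lambda_j)$ be non-random with $\iint|p_{\theta_j}-p_0|\to0$.*

*(i) Suppose that the link is not the Cox link and that $\beta_0\ne0$. Then every subsequence has a further subsequence along which $\beta_j\to\beta$, and $\Lambda_j\to\Lambda$ at the continuity points of $\Lambda$, where $(\beta,\Lambda)$ satisfies (A.5).*

*(ii) For the Cox link, $\beta_j\to\beta_0$ and $\Lambda_j(y)-\Lambda_j(x)\to\Lambda_0(y)-\Lambda_0(x)$ for $x,y\in(0,\delta_0)$.*

*Proof.* By compactness and Helly's theorem, pass to a subsequence with limits $\beta$ and $\Lambda$, where $\Lambda$ takes values in $[0,\infty]$. We may also assume that $p_{\theta_j}(\cdot|z)\to p_0(\cdot|z)$ in $L_1$ for almost every $z$. By monotonicity, this convergence holds at all continuity points. Thus, for $x\in(0,\delta_0)$ and continuity points $y$ of $\Lambda_0$,
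$$\phi(\beta_j^\top z,\Lambda_j(y))-\phi(\beta_j^\top z,\Lambda_j(x))\to\phi(\beta_0^\top z,\Lambda_0(y))-\phi(\beta_0^\top z,\Lambda_0(x)).\tag{A.11}$$

For the Cox link, (A.11) forces $(\beta-\beta_0)^\top z$ to be constant, and (ii) follows from C2.

For (i), suppose first that $\Lambda\equiv\infty$. By (A.2), for $x,y<\delta_0$ the left side of (A.11) is $\{e^{\kappa\beta^\top z}+o(1)\}\{\Lambda_j(y)-\Lambda_j(x)\}$. Letting $x\downarrow0$, we see that $e^{-\kappa\beta^\top z}\phi(\beta_0^\top z,\Lambda_0(y))$ does not depend on $z$. Comparing two points with different values of $\beta_0^\top z$ shows that $\phi(s,\cdot)$ is linear near zero for some $s\ne0$. This contradicts Lemma A.1. Hence $\Lambda(0+)<\infty$, and (A.5) follows from (A.11) on letting $x\downarrow0$. □

*Proof of Theorem 2.4.* (i) By Theorem 2.2(i), the link is not the Cox link and $\beta_0\ne0$. The only solution of (A.5) is $\theta_0$, so the claim follows from Lemmas A.3 and A.4(i).

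(ii) Suppose that $\hat\beta$ is consistent. By Lemmas A.3 and A.4(i) and (A.9), $\hat\Lambda$ is then consistent on $(0,\delta_0)$. Hence $\hat\nu\le C$.

Since $\mathcal Z$ consists of $d+1$ affinely independent points, we can write $\hat r(z)=e_0+e_1^\top z$ on $\mathcal Z$. For an odds-rate link, at $\eta=\hat\beta^\top z$,
$$k\,e^{-\rho\lambda}=\hat r\{1-\rho V(\phi)\},\qquad k\,V(\lambda)=V(\phi).$$
The function (A.3) with $c=\hat r$, $b=\rho e_1$ and $\alpha(\lambda)=e^{-\rho\lambda}+\rho e_0V(\lambda)$ therefore vanishes identically at $\beta=\hat\beta$. As $\alpha(0)=1$, (A.4) gives $D_n(T)=0$.

By (2.2), $D_n(X_{(1)})\le0$. This implies $n^{-1}\min_{\mathcal Z}\hat r\le X_{(1)}\mathbb P_n(\hat r\hat\nu)$. So $nX_{(1)}\ge1/C$ with probability tending to one, which contradicts the exponential limit of $nX_{(1)}$. □

## Appendix B: A linear expansion of the NPMLE

In this appendix, either $\theta_0$ is anchored or the link is the Cox link. In the Cox case we extend $\phi(\eta,\lambda)=e^\eta\lambda$ and $V(\lambda)=\lambda$ to negative $\lambda$.

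Fix $I=[x_1,x_2]\subset(0,\delta_0)$ with $\Lambda_0(x_1)<\Lambda_0(x_2)$. Let $A_I$ be the operator $A$ with both $a$ and $Av$ restricted to $x\in I$.

**Lemma B.1.** *The operators $A^*A$ and $A_I^*A_I$ are Fredholm. The kernels of $A$ and $A_I$ are trivial in the anchored case, and are spanned by $(0,r_0,1)$ in the Cox case.*

*Proof.* Let $S_*:=\sup_{z}S_0(\cdot|z)$. In both operators, the diagonal blocks for $c$ and $a$ are multiplications by functions bounded away from zero and infinity. The blocks involving $b$ have finite rank. The blocks linking $c$ and $a$ are Hilbert–Schmidt, because
$$\iint k_0^2p_0^2/f_0\lesssim\int S_*\,dx<\infty .$$
Each operator is thus the sum of an invertible operator and a compact one.

Suppose that $Av=0$ on $I\times\mathcal Z$. Put $\omega=1/\Psi'$ and $u=H_0(x)$. Divide the equation by $V(\phi(\beta_0^\top z,\Lambda_0(x)))=r_0u/\omega(r_0u)$ and use (A.1). This shows that $c(z)\omega(r_0u)/(r_0u)-b^\top z$ does not depend on $z$. For $z_1,z_2$ in a set of full measure, with $r_i=r_0(z_i)$, we obtain
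$$\frac{c(z_1)}{r_1}\omega(r_1u)-\frac{c(z_2)}{r_2}\omega(r_2u)=b^\top(z_1-z_2)\,u .$$
This holds on the interval $H_0(I)$, and by analyticity for all $u\ge0$. Write $\omega(u)=1+\sum_{j\ge1}\omega_ju^j$ near zero and compare coefficients. We find that $c=\zeta r_0$ for a constant $\zeta$, and that
$$\zeta\omega_1(r_1-r_2)=b^\top(z_1-z_2),\qquad\zeta\omega_j(r_1^j-r_2^j)=0\quad(j\ge2).$$

For the Cox link, $\omega_1=0$, so $b=0$ and $a=\zeta$. In the anchored case, $r_0$ is not constant. If $\zeta\neq0$, then $\omega(u)=1+\rho u$. Here $\rho>0$, because $\omega$ is positive and the link is not the Cox link. The link is then an odds-rate link and $r_0$ is affine on $\mathcal Z$, which is excluded. Hence $\zeta=0$ and $v=0$. □

**Lemma B.2.** *Lemma 3.1 holds. Moreover, $w(x,z)=W(\beta_0,\Lambda_0(x),z)$ for a function $W$ of the form (A.3), with $c$ bounded and $|\alpha(\lambda)|+|\alpha'(\lambda)|\lesssim1+|\lambda|$.*

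*Proof.* The range of the self-adjoint Fredholm operator $A^*A$ is $(\ker A)^\perp$, which contains $(b_*,g\nu_0,0)$. Let $v=(b,c,a)$ solve $A^*Av=(b_*,g\nu_0,0)$. Then $w=Av$ satisfies (3.1). The difference of two solutions is both in the range of $A$ and orthogonal to it, so $w$ is unique.

Equation (3.1) gives $\mathbb E(w|Z)=g\nu_0$ and $\mathbb E(wk_0|X)=0$. The first of these reads
$$c(z)=g(z)\nu_0(z)+\int(b^\top\dot\phi_0+k_0a)\,p_0(x|z)\,dx .$$
Let $\eta_-=\min_{\mathcal Z}\beta_0^\top z$, so that $S_*=e^{-\phi(\eta_-,\Lambda_0)}$. For $s>0$ we have $\phi(\eta_-+s,\lambda)\le e^{Cs}\phi(\eta_-,\lambda)$ and $Q(\beta_0^\top Z\le\eta_-+s)>0$. Hence $f_0\gtrsim S_*^{1+\varepsilon}$ for each fixed $\varepsilon>0$. For small $\varepsilon$, C3 then gives
$$\sup_z\int\frac{p_0^2(x|z)}{f_0(x)}\,dx\lesssim\int S_*^{1-\varepsilon}dx<\infty .$$
So $c$ is bounded, by the Cauchy–Schwarz inequality.

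The second equation gives $a=\alpha\circ\Lambda_0$, where
$$\alpha(\lambda)=\frac{Q\{(c-b^\top\dot\phi)\,k\,\nu_0e^{-\phi}\}}{Q\{k^2\nu_0e^{-\phi}\}}$$
and all functions are evaluated at $(\beta_0,\lambda)$. The bounds on $\alpha$ and $\alpha'$ follow from those in Section A.1. □

Put $\hat h=0$ in the anchored case, and $\hat h=|I|^{-1}\int_I(\hat\Lambda-\Lambda_0)\,dx$ in the Cox case. Then $|\hat h|\lesssim\log n$. Define
$$\tilde\Lambda=\bar\Lambda-\hat h,\qquad\tilde\nu=\hat\nu e^{-\hat r\hat h},\qquad\hat v=(\hat b,\hat c,\hat a)=\big(\hat\beta-\beta_0,\ \log(\tilde\nu/\nu_0),\ \tilde\Lambda-\bar\Lambda_0\big).$$
In both cases,
$$\Delta=\hat c-\phi(\hat\beta^\top z,\tilde\Lambda)+\phi(\beta_0^\top z,\bar\Lambda_0).\tag{B.1}$$

**Lemma B.3.** *We have $\tilde\nu\le C$ and*
$$|\hat b|+\|\hat c\|_Q+\|\hat a\|_M+\mathbb P_n|\tilde\nu-\nu_0|=\tilde O_p(n^{-1/3}).$$
*Also, $\tilde\Lambda(x)\xrightarrow{\mathbb P}\Lambda_0(x)$ and $\mathbb P_n\hat p(x|Z)\xrightarrow{\mathbb P}f_0(x)$ wherever $\Lambda_0$ is finite and continuous.*

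*Proof.* Lemmas A.3 and A.4 and monotonicity give $|\hat b|+\sup_I|\hat a|=o_p(1)$. Since $\int_I\hat p\,dx\le1$, it follows that $\tilde\nu\le C$.

Put $c^\circ=e^{\hat c}-1$. Uniformly on $I\times\mathcal Z$,
$$e^\Delta-1=A_I(\hat b,c^\circ,\hat a)+o_p(1)(|\hat b|+|c^\circ|+|\hat a|).$$
On this set $\Delta$ is bounded above, so the left side has $L_2(P)$ norm $O(\|\Delta\|_M)$ there. By Lemma B.1, $A_I$ is bounded below on the whole space in the anchored case, and on $\{\int_Ia\,dx=0\}$ in the Cox case. Hence $|\hat b|+\|c^\circ\|_Q=\tilde O_p(n^{-1/3})$.

Next, $|\hat c|\le(1+|\hat c|)|c^\circ|\lesssim|c^\circ|\log n$. By (B.1) and (A.2), $|\hat a|\lesssim|\Delta|+|\hat c|+|\hat b|\log n$. The bound on $\mathbb P_n|\tilde\nu-\nu_0|$ follows from Lemma A.2. The last two claims follow from these bounds and the monotonicity of $\tilde\Lambda$. □

**Theorem B.4.** *With $w$ and $\alpha$ as in Lemma B.2,*
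$$b_*^\top\hat b+Q(g\nu_0\hat c)=\mathbb P_n(w-g\nu_0)+\alpha(0)D_n(T)+\tilde O_p(n^{-2/3}).\tag{B.2}$$
*In the Cox case, $D_n(T)=0$.*

*Proof.* In the Cox case $\hat k$ does not depend on $x$, so $D_n(T)=D_n(X_{(n)})=0$. Let
$$\hat w=W(\hat\beta,\tilde\Lambda(x),z),\qquad\bar w=W(\beta_0,\bar\Lambda_0(x),z),\qquad\hat e(z)=\int\hat w\,\hat p\,dx .$$
These functions are $O(\log n)$, and $|\hat w-\bar w|\lesssim(|\hat b|+|\hat a|)\log n$. By (A.4),
$$\mathbb P_n(\hat w-\hat e)=-\alpha(0)D_n(T).\tag{B.3}$$
In the Cox case the shift by $\hat h$ only changes the functions $c$ and $\alpha$ in (A.4), and both sides of (B.3) are zero.

We first treat the empirical part of (B.3). We can write $\hat e(z)=c(z)-b^\top z\,\Gamma_1(\hat\beta^\top z)-\Gamma_2(\hat\beta^\top z)$. Here $\Gamma_1(\eta)$ and $\Gamma_2(\eta)$ are the means of $V(\phi(\eta,\tilde\Lambda))$ and $k(\eta,\tilde\Lambda)\alpha(\tilde\Lambda)$ under the density proportional to $e^{-\phi(\eta,\tilde\Lambda)}$ on $(0,X_{(n)}]$. Their derivatives are $O(\log^2n)$, so $\hat e$ is tame, as is $\hat w$.

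By (A.10) and $\mathbb E(w|Z)=g\nu_0$,
$$\hat e-g\nu_0=\int(\hat w-\bar w)\bar p_0\,dx+\int\hat w(\bar p-\bar p_0)\,dx+O(n^{-1}).$$
Since $|\bar p-\bar p_0|\le|\Delta|(\bar p\vee\bar p_0)$, Lemmas A.3 and B.3 show that $(\hat w-\hat e)-(\bar w-g\nu_0)$ has $L_2(P)$ norm $\tilde O_p(n^{-1/3})$. Lemma A.2 and (A.10) then give
$$(\mathbb P_n-P)(\hat w-\hat e)=\mathbb P_n(w-g\nu_0)+\tilde O_p(n^{-2/3}).\tag{B.4}$$

For the mean part, let $\bar A$ be $A$ with $\bar\Lambda_0$ in place of $\Lambda_0$. By Taylor's theorem and (B.1),
$$|\bar p-\bar p_0-\Delta\bar p_0|\le\Delta^2(\bar p\vee\bar p_0),\qquad|\Delta-\bar A\hat v|\lesssim(|\hat b|^2+\hat a^2)\log n .$$
Hence, with an error $\tilde O_p(n^{-2/3})$ at each step marked $\approx$,
$$-P(\hat w-\hat e)=\iint\hat w(\hat p-p_0)\approx\iint\bar w(\bar p-\bar p_0)\approx\iint\bar w\,(\bar A\hat v)\,\bar p_0\approx P(w\,A\hat v).$$
The first step uses the Cauchy–Schwarz inequality in $L_2(M)$, and the first and last steps use (A.10). By (3.1), the final expression equals $b_*^\top\hat b+Q(g\nu_0\hat c)$. Together with (B.3) and (B.4), this proves (B.2). □

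## Appendix C: Proofs for Section 3

Lemma 3.1 was proved in Lemma B.2.

### C.1. Proof for Section 3.2

*Proof of Theorem 3.2.* We first show that $D_n(T)=o_p(n^{-1/2})$. Since $\Lambda_0>0$ on $(0,\infty)$, consistency gives $T=o_p(1)$. For $t\le T$ we have $\hat\Lambda(t)=0$, and so
$$D_n(t)=\mathbb P_n[\hat r\,(1\{X\le t\}-t\hat\nu)].$$
By (2.2), $D_n(T)\ge D_n(X_{(1)})\ge-O_p(n^{-1})$. In the other direction, $p_0(x|z)\le\nu_0(z)$ gives
$$D_n(T)\le(\mathbb P_n-P)[\hat r\,(1\{X\le T\}-T\hat\nu)]-T\,Q\{\hat r(\hat\nu-\nu_0)\}.$$

By Lemmas A.2 and B.3, replacing $(\hat r,\hat\nu)$ by $(r_0,\nu_0)$ in the first term costs $\tilde O_p(n^{-2/3})$. What remains is $o_p(n^{-1/2})$, because the functions $r_0(1\{x\le t\}-t\nu_0)$, $t\le1$, form a Donsker class and tend to zero in $L_2(P)$ as $t\downarrow0$.

As $\hat c\le C$, we have $|\hat\nu-\nu_0-\nu_0\hat c|\lesssim\hat c^2$. Thus $Q\{\hat r(\hat\nu-\nu_0)\}=Q(r_0\nu_0\hat c)+\tilde O_p(n^{-2/3})$, and
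$$|D_n(T)|\le o_p(n^{-1/2})+o_p(1)\,|Q(r_0\nu_0\hat c)|.\tag{C.1}$$
Insert (C.1) into (B.2) with $b_*=0$ and $g=r_0$. This gives $Q(r_0\nu_0\hat c)=O_p(n^{-1/2})$, and (C.1) then gives $D_n(T)=o_p(n^{-1/2})$.

For general $g$, Lemmas A.2 and B.3 yield
$$\mathbb P_n(g\hat\nu)-Q(g\nu_0)=(\mathbb P_n-P)(g\nu_0)+Q(g\nu_0\hat c)+\tilde O_p(n^{-2/3}).$$
Since $Pw=Q(g\nu_0)$, the expansion (3.2) follows from (B.2).

To prove efficiency, consider the paths
$$\beta_0+tb_1,\qquad\Lambda_0+t\alpha_1(\Lambda_0),\qquad(1+tc_1)\,dQ,$$
where $\alpha_1$ is smooth with compact support in $(0,\infty)$, and $c_1$ is bounded with $Qc_1=0$. They stay in the model for small $|t|$. Their conditional densities are $O(S_*^{1-\varepsilon})$ for any fixed $\varepsilon>0$ and small $|t|$, and their scores are $O(1+\Lambda_0)$. The Fisher information is therefore continuous in $t$, and the paths are differentiable in quadratic mean [18, Lemma 7.6].

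The score at zero is $A(b_1,c_1+c_2,\alpha_1\circ\Lambda_0)$, where $c_2$ is the derivative of $\log\nu$ along the path. The derivative of the functional is $b_*^\top b_1+Q\{g\nu_0(c_1+c_2)\}$. By (3.1), this is the inner product of the score with $w-Pw$. Finally, $0<\Lambda_0(X)<\infty$ almost surely, so $\alpha\circ\Lambda_0$ is an $L_2(F_0)$ limit of functions $\alpha_1\circ\Lambda_0$. Thus $w-Pw$ lies in the closure of the scores, and it is the efficient influence function.

The statements on $(\hat\beta,\hat m_n)$ follow by the delta method. □

### C.2. Proof for Section 3.3

*Proof of Theorem 3.3.* Put $\lambda_0=\Lambda_0(x_0)$, $\lambda_0'=\Lambda_0'(x_0)$, $k^\circ=k_0(x_0,\cdot)$, $\varepsilon_n=n^{-1/5}$ and $I_n=[x_0-\varepsilon_n,x_0+\varepsilon_n]$.

By Lemma B.3, the integral of $(\bar\Lambda-\Lambda_0)^2$ over a fixed neighbourhood of $x_0$ is $o_p(\varepsilon_n^3)$. The monotone functions $s\mapsto\{\bar\Lambda(x_0+s\varepsilon_n)-\lambda_0\}/\varepsilon_n$ therefore converge in probability to $s\lambda_0'$ in $L_2[-2,2]$, and hence uniformly on $[-1,1]$. Thus
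$$\sup_{I_n}|\hat\Lambda-\Lambda_0|=o_p(\varepsilon_n).\tag{C.2}$$

Let $G(\beta,\lambda,z)$ be smooth. Uniformly over $|\lambda-\lambda_0|\le C\varepsilon_n$,
$$\mathbb P_n\{\hat\nu\,G(\hat\beta,\lambda,Z)\}=Q\{\nu_0\,G(\beta_0,\lambda,\cdot)\}+O_p(n^{-1/2}).\tag{C.3}$$
Indeed, $\hat b$ and $\mathbb P_n\{(\hat\nu-\nu_0)G(\beta_0,\lambda_0,Z)\}$ are $O_p(n^{-1/2})$ by Theorem 3.2. Changing $\lambda_0$ to $\lambda$ in the latter costs $O(\varepsilon_n)\mathbb P_n|\hat\nu-\nu_0|=o_p(n^{-1/2})$. Lastly, the functions $\nu_0G(\beta_0,\lambda,\cdot)$ form a Donsker class.

For $s<t$ in $I_n$, write
$$D_n(t)-D_n(s)=(\mathbb P_n-P)[\hat k1\{s<X\le t\}]+\int_s^t\big[Q\{\hat k(x,\cdot)p_0(x|\cdot)\}-\mathbb P_n\{\hat k(x,Z)\hat p(x|Z)\}\big]dx .$$
By (C.3) with $G=ke^{-\phi}$ and the mean value theorem, the integrand is $J_n(x)\{\hat\Lambda(x)-\Lambda_0(x)\}+O_p(n^{-1/2})$, where $\sup_{I_n}|J_n-J|=o_p(1)$.

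For the first term, note that
$$\hat k(x,z)-k^\circ(z)=\int_0^1\hat b^\top z\,\partial_\eta k((\beta_0+u\hat b)^\top z,\lambda_0)\,du+\int_{\lambda_0}^{\hat\Lambda(x)}\partial_\lambda k(\hat\beta^\top z,\lambda)\,d\lambda .$$
Since $\hat\Lambda$ is monotone, $(\hat k-k^\circ)1\{s<x\le t\}$ is a signed mixture, of total mass $O_p(\varepsilon_n)$, of products of an interval indicator in $x$ with a member of a smooth compact parametric family in $z$. These products form a Donsker class. Replacing $\hat k$ by $k^\circ$ thus costs $O_p(\varepsilon_nn^{-1/2})$.

Let $N_n(t)=(\mathbb P_n-P)[k^\circ(1\{X\le t\}-1\{X\le x_0\})]$. We have shown that, uniformly over $s,t\in I_n$,
$$D_n(t)-D_n(s)=N_n(t)-N_n(s)+\int_s^tJ_n(\hat\Lambda-\Lambda_0)\,dx+O_p(n^{-7/10}).\tag{C.4}$$

Fix $y\in\mathbb R$. Put $\lambda_n=\lambda_0+yn^{-1/3}$ and $U_n=\sup\{x:\hat\Lambda(x)\le\lambda_n\}$. Then $\hat\Lambda(x_0)\le\lambda_n$ if and only if $U_n\ge x_0$. The point $U_n$ is one of the $T_j$, and it lies in $I_n$ by (C.2). For $t\in I_n$ we have $D_n(t)\le D_n(U_n)$ by (2.2), and $\int_{U_n}^tJ_n(\hat\Lambda-\lambda_n)\,dx\ge0$ by monotonicity. By (C.4), $U_n$ therefore maximizes
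$$\mathbb M_n(t):=N_n(t)+\int_{x_0}^tJ_n(\lambda_n-\Lambda_0)\,dx$$
over $I_n$ up to $o_p(n^{-2/3})$.

For each $\varepsilon>0$, Lemma 4.1 of [11] gives $|N_n(t)|\le\varepsilon(t-x_0)^2+O_p(n^{-2/3})$ uniformly on $I_n$. Comparing $\mathbb M_n(U_n)$ with $\mathbb M_n(x_0)=0$, we obtain $U_n-x_0=O_p(n^{-1/3})$. Also, in the topology of uniform convergence on compacta,
$$n^{2/3}\mathbb M_n(x_0+tn^{-1/3})\xrightarrow{d}J^{1/2}\mathbb W(t)+J(yt-\lambda_0't^2/2).$$
By the argmax theorem for tight approximate maximizers [11, Theorem 2.7] and Brownian scaling,
$$n^{1/3}(U_n-x_0)\xrightarrow{d}y/\lambda_0'+\{4/(J\lambda_0'^2)\}^{1/3}\mathbb Y .$$
The first assertion follows from the symmetry and continuity of $\mathbb Y$.

Let $K=Q\{k^\circ p_0(x_0|\cdot)\}$. Theorem 3.2 and (C.3) with $G=e^{-\phi}$ give
$$\hat S_n(x_0)-S_0(x_0)=-m_0K\{\hat\Lambda(x_0)-\lambda_0\}+o_p(n^{-1/3}).$$
The second assertion follows because $S_0'(x_0)=-m_0K\lambda_0'$, $S_0(x_0)=m_0f_0(x_0)$ and $1+\chi^2=Jf_0(x_0)/K^2$. □

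### C.3. Proofs for Section 3.4

*Proof of Theorem 3.4.* (i) Apply Theorem B.4 with $g=0$. The proof of efficiency is that in Section C.1.

(ii) We have $D_n(T)=0$, and $\int_0^t\hat p\,dx\le t\hat\nu$ with equality at $t=T$. Hence (2.2) gives
$$\mathbb P_n(\hat r\hat\nu)=\sup_{t>0}\frac{\mathbb P_n[\hat r1\{X\le t\}]}t=\{1+o_p(1)\}\sup_{t>0}\frac{G_n(t)}t,\tag{C.5}$$
where $G_n(t):=\mathbb P_n[r_01\{X\le t\}]$. Put $\mu=Q(r_0\nu_0)=\mathcal M'(0)/m_0$.

For fixed $K$, the points $(nX_i,Z_i)$ in $[0,K]\times\mathcal Z$ converge in total variation to a Poisson process with intensity $\nu_0(z)\,dt\,dQ(z)$. Thus $\sup_{t\le K/n}G_n(t)/t$ converges in distribution to $\sup_{t\le K}\Pi(t)/t$, where $\Pi$ is a compound Poisson process with positive jumps and $\mathbb E\Pi(1)=\mu$.

Next, $\mathbb EG_n(t)\le\mu t$ and $\operatorname{Var}G_n(t)\lesssim t/n$. For $\varepsilon\in(0,1)$, Chebyshev's inequality on the grid $(1+\varepsilon)^jK/n$, $j\ge0$, gives
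$$\mathbb P\Big(\sup_{t\ge K/n}G_n(t)/t>(1+\varepsilon)(\mu+\varepsilon)\Big)\lesssim\frac1{\varepsilon^3K}.$$
Since $\sup_t\Pi(t)/t\ge\mu$ almost surely, (C.5) converges in distribution to $\sup_{t>0}\Pi(t)/t$. The classical ballot formula [16] states that $\mathbb P(\Pi(t)\le yt\text{ for all }t)=1-\mu/y$ for $y>\mu$. The limit is therefore distributed as $\mu/U$.

The left side of (C.5) is the value at $h=\hat h$ of the increasing function $h\mapsto\mathbb P_n(\hat r\tilde\nu e^{\hat rh})$. By Lemma B.3, this function converges pointwise in probability to $Q(r_0\nu_0e^{r_0h})=\mathcal M'(h)/m_0$, which is a continuous increasing bijection from $\mathbb R$ to $(0,\infty)$. Hence $\hat h\xrightarrow{d}\xi$.

Lemma B.3 now gives $\hat\Lambda(x)=\Lambda_0(x)+\hat h+o_p(1)$, $\mathbb P_n\hat\nu=\mathcal M(\hat h)/m_0+o_p(1)$ and $\mathbb P_n\hat p(x|Z)=f_0(x)+o_p(1)$. The claim follows. □

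*Proof of Corollary 3.1.* For the Cox link, use Theorem 3.4(ii) and $\xi>0$. For any other link, $\theta_0$ is anchored by Theorem 2.2(ii)(a), and Theorem 2.4(i) and Lemma B.3 give consistency. □

### C.4. Proof for Section 3.5

*Proof of Theorem 3.5.* Here
$$\phi=\lambda+\rho^{-1}\log\{e^\eta+(1-e^\eta)e^{-\rho\lambda}\}.$$
The bounds in Section A.1 hold uniformly in $\rho$, also for derivatives in $\rho$. Moreover, $\phi(\eta,0)=0$ and $k(\eta,0)=e^\eta$ do not involve $\rho$. The score identity, the entropy bounds and the Taylor expansions therefore only acquire one more Euclidean coordinate, and $\hat e$ acquires one more term of the form $\Gamma(\hat\beta^\top z)$. It remains to check identification and the kernel of $A_I$.

The proof of Lemma A.4(i) applies with $\rho_j\to\rho$, since $k\to1$ uniformly as $\lambda\to\infty$. It yields (A.6), with $\rho$ on the left, $\rho_0$ on the right and $\sigma\ge0$. By (A.7),
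$$(e^{-s}-1)e^{-\rho(\lambda+\sigma)}=(e^{-s_0}-1)e^{-\rho_0\lambda}\quad\text{for all }\lambda\ge0 .$$
Taking $s_0\neq0$ gives $\rho=\rho_0$. Then $\theta=\theta_0$ by Theorem 2.2(ii)(c).

For the kernel, let $b_\rho$ be the new coordinate. We have $\partial_\rho\phi=(\lambda k-\phi)/\rho$. Dividing $Av=0$ by $k_0$ shows that
$$\frac{c(z)}k-b^\top zV(\lambda)-\frac{b_\rho}{\rho_0}\Big(\lambda-\frac\phi k\Big)$$
does not depend on $z$. This holds for $\lambda\in\Lambda_0(I)$, and by analyticity for all $\lambda\ge0$.

Put $y=e^{-\rho_0\lambda}$. The functions $1/k$, $V(\lambda)$ and $\phi-\lambda$ are analytic in $y$ at zero. By (A.7), $\lambda-\phi/k$ equals $\rho_0^{-1}(e^{-\beta_0^\top z}-1)\,y\log y$ plus such a function. Comparing two points with different values of $\beta_0^\top z$ forces $b_\rho=0$. Lemma B.1 then gives $v=0$. □
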